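# Stochastic Bidirectional Parameter Updates: The Exact Diversity Threshold and the Convergence Rates Beyond It

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Bidirectional Parameter Updates (SBPU) give each federated client a random mutation of the global model, built from the last two global updates. The existing analysis proves an $O(1/T)$ rate for small mutations under a bounded-gradient assumption. We remove that assumption and determine how large the mutations may be. With $K$ clients and diversity rates $\beta_1,\beta_2$, put $\rho=(\beta_1^2+8\beta_2^2)/(2K)$. On every smooth, strongly convex problem with nondegenerate gradient noise, the expected excess loss tends to zero if and only if $\rho<1$. Below this threshold we give a finite-time bound and the exact worst-case asymptotic constant. Just above it, the expected distance to the optimum still tends to zero, at the exact order $T^{-(1-1/s)}$, where $s\in(1,2)$ is determined by a random $2\times2$ matrix. Finally, pairing the clients' shuffles restores the $1/T$ rate for all diversity rates.

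## 1. Introduction

In federated learning (FL), a server repeatedly averages models that clients have trained on private data [1]. Goel et al. [2] proposed SBPU, which sends a different mutation of the global model to each client in order to improve generalization and resistance to privacy attacks. Their Theorem 1 states that after $T$ local iterations, with $E$ iterations per round,

$$
\mathbb E f(w_T)-f^*\le\frac{4\kappa}{\gamma+T}\left[\frac{1}{2\mu}\Big(\sigma^2+\frac{32\alpha^2(E-1)^2G^2}{1-4\alpha^2}\Big)+L\|w_0-w^*\|^2\right].\tag{1}
$$

Here $w_0$ is the initial model, $\sigma^2$ bounds the variance of the averaged stochastic gradient, and $G^2$ bounds the second moment of every stochastic gradient. Each mutation is taken to be between $\alpha$ and $2\alpha$ times as long as the last global update.

This guarantee has three limitations. First, it needs $\alpha<1/2$, whereas the experiments of [2] use diversity rates above $1$. Second, a mutation along the two-round update need not be bounded by any multiple of the last update. Third, a global gradient bound is incompatible with strong convexity on $\mathbb R^d$ [3]. These gaps raise two questions: 1) For which diversity rates does SBPU converge? 2) How fast does it converge at those rates?

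**Our Contributions:** We analyze the dual-gradient rule itself, with heterogeneous clients, any number of local steps and no gradient bound.

- Theorem 1 gives a finite-time bound for all $\rho<1$. The drift and initialization terms decay as $T^{-2}$ and $T^{-3}$, compared with $T^{-1}$ in (1).
- Theorem 2 shows that $\rho<1$ is necessary on every instance with nondegenerate noise. It also shows that mutation multiplies the worst-case asymptotic mean-square error by exactly $1/(1-\rho)$.
- Theorem 3 gives matching upper and lower bounds of order $T^{-(1-1/s)}$ beyond the threshold, again on every such instance.
- Corollary 4 removes the threshold by coupling the shuffles.

## 2. Related work

The bound (1) follows the FedAvg analysis of Li et al. [4]. For FedAvg, bounded gradients were later replaced by heterogeneity at the optimum [5, 6], and recent work treats second-order heterogeneity [7]. Without mutation, the first two terms of our Theorem 1 have the form known from [6], and we claim nothing new in that case. We also use the three-point inequality from the analysis of SCAFFOLD [8].

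Mutation along the previous global update comes from FedMut [9], and FedQP [10] biases the mutation direction. We take the idea of using opposite mutations from FedMut. The closest result to ours is (1). We know of no earlier sharp threshold or matching lower bound for SBPU.

Random linear recursions can turn light-tailed inputs into heavy-tailed outputs [11, 12]. This mechanism is known for constant-step stochastic gradient descent (SGD) [13, 14]. The exponent $1-1/s$ is known for SGD whose gradient noise is assumed to have infinite variance [15, 16]. In our setting the noise has finite variance, and may even be bounded. The slower rate is produced by the server and persists as the learning rate vanishes. The homogeneous functions in Lemma 3 are a standard construction for random matrix products [12, 17].

## 3. Preliminaries

### 3.1. Overview of Federated Learning

We minimize $f=\frac1K\sum_{i=1}^Kf_i$ over $\mathbb R^d$, with minimizer $w^*$ and minimum $f^*$. Let $x_n$ be the global model after $n$ rounds, and write $w_T=x_n$ for $T=nE$. In round $n$, client $i$ receives a mutation $\pi_{i,n}$ and computes

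$$
y_{i,0}=x_n+\pi_{i,n},\qquad y_{i,k+1}=y_{i,k}-\eta_{nE+k}\nabla f_i(y_{i,k};\xi_{i,nE+k}),\quad 0\le k<E.
$$

The server sets $x_{n+1}=\frac1K\sum_iy_{i,E}$. The initial model $x_0=w_0$ is deterministic. We write $\mathbb E_n$ for expectation given the history before the mutations of round $n$.

### 3.2. Assumptions

**Assumption 1:** Every $f_i$ is $L$-smooth.

**Assumption 2:** Every $f_i$ is $\mu$-strongly convex. Put $\kappa=L/\mu$.

**Assumption 3:** Batches are fresh and independent. The gradient $\nabla f_i(w;\xi)$ is unbiased and has variance at most $\sigma_i^2$.

The lower bounds also need the noise to be present.

**Assumption N:** For at least one client, $\inf_w\mathbb E\|\nabla f_i(w;\xi)-\nabla f_i(w)\|>0$.

We use $\eta_t=2/(\mu(t+\gamma))$ with any $\gamma\ge\max(8\kappa,E)$, which includes the schedule of [2]. Define

$$
\sigma^2=\frac1{K^2}\sum_i\sigma_i^2,\qquad \zeta^2=\frac1K\sum_i\|\nabla f_i(w^*)\|^2,\qquad \Gamma=\zeta+\sigma\sqrt{2K/E}.
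$$

Define $\underline\sigma^2$ like $\sigma^2$, with $\sigma_i^2$ replaced by the infimum over $w$ of the variance of client $i$. Assumption N gives $\underline\sigma>0$.

## 4. Methodology

### 4.1. The Dual-Gradient Mechanism

Let $d_n=x_n-x_{n-1}$ and $z_n=(d_n,d_{n-1})$, with $z_0=0$. For each client and layer, SBPU shuffles a list containing equally many copies of $-2,-1,1,2$ and assigns one symbol $\varsigma$ to each filter. We take the number of filters to be divisible by four, so that the list has the right length. On that filter,

$$
\pi_{i,n}=\begin{cases}\beta_1\varsigma\,d_n,&|\varsigma|=1,\\ \beta_2\varsigma\,(d_n+d_{n-1}),&|\varsigma|=2.\end{cases}
$$

Shuffles are independent across clients and rounds. We assume $\beta_1,\beta_2>0$. Suppressing the mutation in the first two rounds affects none of our results.

For $z=(d,d')$ and $a,b\ge0$, set

$$
P(z)=a\|d\|^2+b\|d+d'\|^2,\qquad \rho=a+2b,
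$$

so that $P(z)\le\rho\|z\|^2$. Let $\bar\pi_n=\frac1K\sum_i\pi_{i,n}$. Theorem 1 covers any mutation rule that satisfies, for some $\omega\ge1$,

$$
\mathbb E_n\bar\pi_n=0,\qquad \mathbb E_n\|\bar\pi_n\|^2\le P(z_n),\qquad \frac1K\sum_i\mathbb E_n\|\pi_{i,n}\|^2\le\omega^2\|z_n\|^2.\tag{M}
$$

Each symbol is uniform on $\{\pm1,\pm2\}$, and the clients are independent. Hence SBPU satisfies (M), with equality in the middle condition, for

$$
a=\frac{\beta_1^2}{2K},\qquad b=\frac{2\beta_2^2}{K},\qquad \rho=\frac{\beta_1^2+8\beta_2^2}{2K},\qquad \omega^2=\max(1,K\rho).
$$

The centering condition cannot be replaced by a size condition. Take $d=E=1$, $f_i(w)=\mu w^2/2$, gradient errors uniform on $\{\pm1\}$, and $\pi_{i,n}=\alpha|d_n|$ with $\alpha>0$. By symmetry of the noise, $\mathbb E|d_{n+1}|\ge c\eta_n$ for some $c>0$. Thus $\mathbb Ex_{n+1}\ge(1-\mu\eta_n)\mathbb Ex_n+c'\eta_n$ for $n\ge1$ and some $c'>0$, so $\mathbb Ex_n$ stays away from the optimum.

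### 4.2. The Tail Index

Let $\varsigma_1,\dots,\varsigma_K$ be independent uniform symbols, and put

$$
(A,B)=\frac1K\sum_i\big(\beta_1\varsigma_i1_{|\varsigma_i|=1},\ \beta_2\varsigma_i1_{|\varsigma_i|=2}\big),\qquad M=\begin{pmatrix}A+B&B\\1&0\end{pmatrix}.
$$

In the absence of local training, each coordinate pair of $z_n$ would be multiplied by a copy of $M$ in every round. For independent copies $M^{(j)}$, define

$$
\lambda(p)=\lim_{n\to\infty}\big(\mathbb E\|M^{(n)}\cdots M^{(1)}\|^p\big)^{1/n}.
$$

For $K\ge2$, Lemma 3 shows that $\lambda(p)^{1/p}$ is continuous and strictly increasing on $[1,2]$, and that $\lambda(2)-1$ has the sign of $\rho-1$. So if $\lambda(1)<1<\rho$, there is a unique **tail index** $s\in(1,2)$ with $\lambda(s)=1$. It depends only on $K,\beta_1,\beta_2$.

This regime contains all diversity rates slightly above the threshold. Indeed, $\lambda(1)<1$ when $\rho=1$. Moreover, $\lambda(1)$ is upper semicontinuous in $(\beta_1,\beta_2)$, because submultiplicativity makes it an infimum of continuous functions.

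### 4.3. Convergence Analysis

Let $t_n=nE+\gamma$. All proofs are in the supplementary material.

**Theorem 1. (Finite-time convergence)** Suppose Assumptions 1–3 and (M) hold with $\rho<1$. Let $n_0$ be the first round with $t_{n_0}\ge\gamma_0:=1000\kappa E\omega^2/(1-\rho)^2$, and set

$$
I=t_{n_0}^3\,\mathbb E\Big[\|x_{n_0}-w^*\|^2+\frac{2\|z_{n_0}\|^2}{1-\rho}\Big]<\infty .
$$

For $T=nE$ with $n\ge n_0$,

$$
\mathbb E\|w_T-w^*\|^2\le\mathcal B_T:=\frac{3\sigma^2}{(1-\rho)\mu^2(T+\gamma)}+\frac{220\,\kappa E^2\Gamma^2}{(1-\rho)\mu^2(T+\gamma)^2}+\frac{I}{(T+\gamma)^3}.
$$

In particular, $\mathbb Ef(w_T)-f^*\le\frac L2\mathcal B_T$. If $t_n\ge2t_{n_0}$, the average $\hat w_T$ of $x_{n_0},\dots,x_{n-1}$ with weights proportional to $t_{k+1}^3\sum_{j<E}\eta_{kE+j}$ satisfies $\mathbb Ef(\hat w_T)-f^*\le5\mu\mathcal B_T$.

If $\gamma\ge\gamma_0$, then $I=\gamma^3\|w_0-w^*\|^2$ and the bound is fully explicit. For smaller $\gamma$, such as that of [2], the first two terms are the same, but we do not bound $I$ explicitly.

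**Theorem 2. (Exact threshold and constant)** Consider SBPU under Assumptions 1–3.

(a) If $\rho<1$, then

$$
\frac{4\underline\sigma^2}{(4\kappa-1)(1-\rho)\mu^2}\le\liminf_{T\to\infty}T\,\mathbb E\|w_T-w^*\|^2\le\limsup_{T\to\infty}T\,\mathbb E\|w_T-w^*\|^2\le\frac{4\sigma^2}{3(1-\rho)\mu^2}.
$$

(b) If $\rho\ge1$ and Assumption N holds, then $\liminf_{T\to\infty}(\mathbb Ef(w_T)-f^*)>0$.

The two sides of (a) coincide for $f_i(w)=\frac\mu2\|w-c_i\|^2$ with constant noise variances. The upper bound is therefore the exact worst-case constant.

**Theorem 3. (Rates beyond the threshold)** Consider SBPU with $K\ge2$ under Assumptions 1–3 and N.

(a) If $\lambda(1)<1<\rho$, then for every $p\in[1,s)$,

$$
\big(\mathbb E\|w_T-w^*\|^p\big)^{1/p}=\Theta\big(T^{-(1-1/s)}\big).
$$

Also, $f(w_T)-f^*$ is $O(T^{-2(1-1/s)})$ in probability, and it is at least a constant multiple of this with probability bounded away from zero.

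(b) If $\rho=1$, then $\mathbb E\|w_T-w^*\|=O(T^{-1/2+\epsilon})$ for every $\epsilon>0$.

(c) If $\lambda(1)\ge1$, then $\mathbb E\|w_T-w^*\|=\Omega(T^{-\epsilon})$ for every $\epsilon>0$.

The implied constants may depend on the instance. The exponent in (a) does not depend on the losses, the noise distribution or $E$.

**Corollary 4. (Paired SBPU)** Let $K$ be even, split the clients into pairs, and give the second client of each pair the negative of the first client's list. Under Assumptions 1–3, Theorems 1 and 2(a) hold with $\rho=0$ and $\omega^2=\max(1,\beta_1^2/2+4\beta_2^2)$, for all $\beta_1,\beta_2$.

The list is symmetric, so pairing does not change the conditional law of any individual client's mutation.

## 5. Results Obtained for the Published Settings

Table 1 compares the guarantees for the excess loss.

| Guarantee | Gradient bound | Noise term | Drift term | Initial term |
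|---|---|---|---|---|
| Eq. (1) | required | $2\kappa\sigma^2/(\mu T)$ | $T^{-1}$ | $T^{-1}$ |
| Theorem 1, last iterate | none | $1.5\kappa\sigma^2/((1-\rho)\mu T)$ | $T^{-2}$ | $T^{-3}$ |
| Theorem 1, average | none | $15\sigma^2/((1-\rho)\mu T)$ | $T^{-2}$ | $T^{-3}$ |

*Table 1. By Theorem 2(a), the factor $1/(1-\rho)$ is unavoidable for independent shuffles.*

The experiments of [2] use $K=10$, $\beta_1=\beta$ and $\beta_2=\beta^2$. The threshold is then $\beta=((\sqrt{641}-1)/16)^{1/2}\approx1.233$. All four main settings lie below it. The largest, $\beta=1.1$, has $\rho\approx0.646$ and inflates the asymptotic constant by about $2.8$. The ablation value $\beta=1.5$ has $\rho\approx2.14$. These figures only locate the parameters: the experiments train nonconvex models with Adam, which neither (1) nor our theorems cover.

## 6. Conclusion and Future Work

A single number $\rho$ decides whether the expected loss of SBPU converges, and it gives the exact worst-case cost of diversity. Beyond the threshold, the tail index of the mutation determines the rate. We have not determined the exact order of the expected distance at $\rho=1$, its precise behavior when $\lambda(1)\ge1$, or the smallest possible burn-in $\gamma_0$. Whether pairing preserves the empirical privacy benefits of SBPU also remains open.

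---

# Supplementary Material

Translate coordinates so that $w^*=0$. Write $\|Y\|_p=(\mathbb E\|Y\|^p)^{1/p}$ and $\varepsilon=1-\rho$. Positive constants $c,C$ may depend on the instance, the algorithm and the moment exponents, but not on round indices. Estimates involving them are asserted for all sufficiently large rounds.

We use two standard results.

**Chung's lemma [20].** If $u>v>0$ and $F_{n+1}\le(1-u/n)F_n+(u'+o(1))n^{-1-v}$ with $F_n\ge0$, then $\limsup n^vF_n\le u'/(u-v)$. The reversed recursion gives the reversed bound on the $\liminf$.

**Lenglart's inequality [18; 19, Corollary 2.8].** Let $(Y_k)_{m\le k\le n}$ be nonnegative and adapted, and let $(G_k)$ be nonnegative, nondecreasing and predictable. Suppose $\mathbb E_mY_\tau\le\mathbb E_mG_\tau$ for all stopping times $\tau\in[m,n]$. Then $\mathbb E\max_kY_k^\vartheta\le C_\vartheta\mathbb EG_n^\vartheta$ for $0<\vartheta<1$.

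## A. One Round of Training

Set $h_n=\sum_{k<E}\eta_{nE+k}$, $q_n=\sum_{k<E}\eta_{nE+k}^2$ and $\Delta_n=f(x_n)-f^*$. Define

$$
N_n=\frac1K\sum_{i,k}\eta_{nE+k}\big(\nabla f_i(y_{i,k};\xi_{i,nE+k})-\nabla f_i(y_{i,k})\big),\qquad
R_n=\frac1K\sum_{i,k}\eta_{nE+k}\big(\nabla f_i(y_{i,k})-\nabla f_i(x_n)\big).
$$

Then

$$
d_{n+1}=U_n+D_n,\qquad U_n=\bar\pi_n-N_n,\qquad D_n=-h_n\nabla f(x_n)-R_n.
$$

Given the history and the mutations, $N_n$ is a sum of martingale differences. Hence

$$
\mathbb E_nU_n=0,\qquad \mathbb E_n\|U_n\|^2=\mathbb E_n\|\bar\pi_n\|^2+\mathbb E_n\|N_n\|^2,\qquad q_n\underline\sigma^2\le\mathbb E_n\|N_n\|^2\le q_n\sigma^2 .
$$

Put $\ell_n=Lh_n$, $g_n=h_n\sqrt{2L\Delta_n}$ and $\delta_n=\omega\|z_n\|+g_n+h_n\Gamma$. Note that $h_n\|\nabla f(x_n)\|\le g_n$.

**Lemma 1.** Under (M), for $0\le k\le E$,

$$
\frac1K\sum_i\mathbb E_n\|y_{i,k}-x_n\|^2\le\delta_n^2,\qquad \mathbb E_n\|R_n\|^2\le\ell_n^2\delta_n^2,\qquad \mathbb E_n\|U_n-h_n\nabla f(x_n)\|^2\le\delta_n^2 .
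$$

*Proof.* Let $\varphi_k^2$ denote the first left-hand side. Smoothness and convexity give $\frac1K\sum_i\|\nabla f_i(x_n)-\nabla f_i(0)\|^2\le2L\Delta_n$. Gradient steps are nonexpansive because $\eta_t\le1/L$. So, with $\eta=\eta_{nE+k}$,

$$
\varphi_{k+1}^2\le\big(\varphi_k+\eta(\zeta+\sqrt{2L\Delta_n})\big)^2+\eta^2K\sigma^2 .
$$

Induction gives $\varphi_k\le\omega\|z_n\|+h_n\zeta+g_n+\sigma\sqrt{Kq_n}$. Since $\gamma\ge E$, we have $q_n\le2h_n^2/E$, and the first bound follows. The second follows from smoothness. The third follows from $\mathbb E_n\|\bar\pi_n\|^2\le\omega^2\|z_n\|^2$ and $q_n\sigma^2\le h_n^2\Gamma^2$. ∎

By induction, all iterates have finite second moments. Lemma 1 also gives

$$
\mathbb E_n\|D_n\|^2\le\frac C{n^2}\Big(\|x_n\|+\|z_n\|+\frac1n\Big)^2,\qquad
\mathbb E_n\|R_n\|^2\le\frac C{n^2}\Big(\|z_n\|+\frac{1+\|x_n\|}n\Big)^2.\tag{2}
$$

Define $Q(z)=P(z)+b\|d\|^2$ and

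$$
J_n=\mathbb E_n\big[\|d_{n+1}\|^2+2b\langle d_{n+1},d_n\rangle\big]-P(z_n).
$$

Since $Q(z_{n+1})=\rho\|d_{n+1}\|^2+2b\langle d_{n+1},d_n\rangle+b\|d_n\|^2$, we have, for every $\rho$,

$$
\mathbb E_nQ(z_{n+1})-Q(z_n)=J_n-\varepsilon\,\mathbb E_n\|d_{n+1}\|^2.\tag{3}
$$

## B. Proof of Theorem 1

Let $W(z)=Q(z)+\varepsilon\|d\|^2+\frac\varepsilon2\|d'\|^2$. Since $b\le1/2$, we have $Q\le W$ and $\frac\varepsilon2\|z\|^2\le W\le\frac32\|z\|^2$. By (3),

$$
\mathbb E_nW(z_{n+1})-W(z_n)=J_n-\tfrac\varepsilon2\|z_n\|^2.\tag{4}
$$

Define $\Psi_n=\|x_n\|^2+(Q(z_n)+W(z_n)/4)/\varepsilon$, so that $\|x_n\|^2\le\Psi_n\le\|x_n\|^2+2\|z_n\|^2/\varepsilon$. Fix $n\ge n_0$ and drop the index $n$. Then $\ell\le2\kappa E/t_n\le\varepsilon^2/(500\omega^2)$. By (3) and (4),

$$
\mathbb E_n\Psi_{n+1}-\Psi=2\mathbb E_n\langle x,d_{n+1}\rangle+\frac5{4\varepsilon}J-\frac18\|z\|^2 .
$$

Assumptions 1 and 2 give the three-point inequality

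$$
\langle\nabla f_i(y),x\rangle\ge f_i(x)-f_i(0)+\tfrac\mu2\|y\|^2-\tfrac L2\|y-x\|^2 .
$$

Combining it with $\|y\|^2\ge\frac34\|x\|^2-3\|y-x\|^2$ and Lemma 1,

$$
2\mathbb E_n\langle x,d_{n+1}\rangle\le-2h\Delta-\tfrac34\mu h\|x\|^2+4\ell\delta^2 .
$$

Lemma 1 also gives $\mathbb E_n\|d_{n+1}\|^2\le P(z)+q\sigma^2+g^2+3\ell\delta^2$ and $2b\,\mathbb E_n\langle d_{n+1},d_n\rangle\le g\|z\|+\ell\delta^2$. Thus

$$
J\le q\sigma^2+g^2+g\|z\|+4\ell\delta^2 .
$$

Now use $\frac5{4\varepsilon}g\|z\|\le\frac1{16}\|z\|^2+\frac{25}{4\varepsilon^2}g^2$ and $\delta^2\le3(\omega^2\|z\|^2+g^2+h^2\Gamma^2)$. We obtain

$$
\mathbb E_n\Psi_{n+1}-\Psi\le-2h\Delta-\tfrac34\mu h\|x\|^2-\Big(\tfrac1{16}-\tfrac{27}{500}\Big)\|z\|^2+\frac{8g^2}{\varepsilon^2}+\frac{5q\sigma^2}{4\varepsilon}+\frac{27Lh^3\Gamma^2}{\varepsilon}.
$$

Here $8g^2/\varepsilon^2=16\ell h\Delta/\varepsilon^2\le0.032h\Delta$. Also $\frac32h\Delta\ge\frac34\mu h\|x\|^2$ and $\frac1{16}-\frac{27}{500}\ge\frac3{500}\ge3\mu h/\varepsilon$. Therefore

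$$
\mathbb E_n\Psi_{n+1}\le\big(1-\tfrac32\mu h\big)\Psi-\tfrac25h\Delta+\frac{5q\sigma^2}{4\varepsilon}+\frac{27Lh^3\Gamma^2}{\varepsilon}.
$$

Since $\mu h_n\ge2\log(t_{n+1}/t_n)$, the contraction factor is at most $(t_n/t_{n+1})^3$. Multiply by $t_{n+1}^3\le1.004\,t_n^3$ and use $q_n\le4E/(\mu t_n)^2$ and $h_n\le2E/(\mu t_n)$. Summing over rounds, with $\sum_{k<n}Et_k\le t_n^2/2$, gives

$$
t_n^3\mathbb E\Psi_n+\frac25\sum_{k=n_0}^{n-1}t_{k+1}^3h_k\mathbb E\Delta_k\le I+\frac{3\sigma^2t_n^2}{\varepsilon\mu^2}+\frac{220\kappa E^2\Gamma^2t_n}{\varepsilon\mu^2}=t_n^3\mathcal B_T .
$$

This proves the last-iterate bound. If $t_n\ge2t_{n_0}$, then

$$
\sum_{k=n_0}^{n-1}t_{k+1}^3h_k\ge\frac2{3\mu}(t_n^3-t_{n_0}^3)\ge\frac{7t_n^3}{12\mu},
$$

and Jensen's inequality gives the bound for $\hat w_T$. ∎

## C. Proof of Theorem 2 and Corollary 4

From now on, $m=\lceil n/2\rceil$ and $S_k=\sum_{j=m}^{k-1}U_j$ for $m\le k\le n$. The process $S$ is a martingale. The next lemma shows that the error at round $n$ controls the errors in this whole window.

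**Lemma 2.** Fix $p\in\{1,2\}$ and put $X_k=\|x_k\|_p+1/k$. For every $\rho$,

$$
\max_{n/3\le k\le n}X_k+\sum_{k=m}^{n-1}\|D_k\|_p+\|S_n\|_p\le CX_n .
$$

*Proof.* By (2), $\|D_k\|_p\le\frac Ck(X_k+X_{k-1}+X_{k-2})$. Conditional Jensen gives $\|x_k\|_p\le\|x_k+U_k\|_p\le\|x_{k+1}\|_p+\|D_k\|_p$. Hence, for some $C_0$,

$$
X_k\le X_{k+1}+\frac{C_0}k(X_k+X_{k-1}+X_{k-2}).
$$

Put $\chi=3C_0+2$, and let $k$ maximize $k^\chi X_k$ over $[1,n]$. Since $n^\chi X_n\ge n^{\chi-1}$, this maximizer tends to infinity with $n$. If $k<n$, maximality and the last display give $1\le1-\chi/k+3C_0/k+O(k^{-2})$, which fails for large $k$. So $n$ is the maximizer, and $X_k\le(n/k)^\chi X_n$ for all $k\le n$. This bounds the first two terms. For the third, use $S_n=x_n-x_m-\sum_{k=m}^{n-1}D_k$. ∎

Write $u_n=\mathbb E\|x_n\|^2$, $\bar u_n=\max_{n-3\le k\le n}u_k$ and $v_n=\mathbb E\|z_n\|^2$. When $\mathbb E_n\|\bar\pi_n\|^2=P(z_n)$, we claim that

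$$
\big|\mathbb EJ_n-\mathbb E\|N_n\|^2\big|\le C\Big(\frac{v_n}n+\frac{\bar u_n}{n^2}+\frac1{n^3}\Big).\tag{5}
$$

Expanding $J_n$ and applying Lemma 1 gives

$$
J_n=\mathbb E_n\|N_n\|^2-2bh_n\langle\nabla f(x_n),d_n\rangle+O(g_n^2+\ell_n\delta_n^2).
$$

The expectation of the remainder satisfies (5). For the middle term, $\mathbb E_{n-1}U_{n-1}=0$ and (2) give

$$
|\mathbb E\langle\nabla f(x_n),d_n\rangle|\le Lv_n+|\mathbb E\langle\nabla f(x_{n-1}),D_{n-1}\rangle|\le Lv_n+\frac Cn(\bar u_n+n^{-2}).
$$

Since $h_n=O(1/n)$, this proves (5).

**Part (a).** Theorem 1 gives $u_n=O(1/n)$. By (4) and (5), $\mathbb EW(z_{n+1})\le(1-\varepsilon/6)\mathbb EW(z_n)+Cn^{-2}$, so $v_n=O(n^{-2})$. By (2), $\|R_n\|_2=O(n^{-2})$.

Put $F_n=u_n+\mathbb EQ(z_n)/\varepsilon=u_n+O(n^{-2})$. Then (3) and (5) yield

$$
F_{n+1}-F_n=-2h_n\mathbb E\langle\nabla f(x_n),x_n\rangle+\frac{\mathbb E\|N_n\|^2}{\varepsilon}+O(n^{-5/2}).
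$$

The expected inner product lies between $\mu u_n$ and $Lu_n$. Also $h_n=2/(\mu n)+O(n^{-2})$ and $q_n=4/(\mu^2En^2)+O(n^{-3})$. Chung's lemma, with $v=1$ and $u=4$ or $u=4\kappa$, gives the two bounds.

**Part (b).** Suppose $u_n\to0$ along a subsequence. Apply Lemma 2 with $p=2$ along it, so that $X_n\to0$. Since $b>0$, the form $Q(z)$ is comparable to $\|z\|^2$. Since $\varepsilon\le0$ and $\underline\sigma>0$, (3) and (5) give, for $m\le k<n$,

$$
\mathbb EQ(z_{k+1})\ge\Big(1-\frac Cn\Big)\mathbb EQ(z_k)+\frac{c-CX_n^2-C/n}{n^2}.
$$

Thus $v_k\ge c/n$ for $3n/4\le k\le n$, and so $\sum_{k=m}^{n-1}\mathbb E\|d_{k+1}\|^2\ge c$. But orthogonality of the $U_k$ and Lemma 2 give

$$
\sum_{k=m}^{n-1}\mathbb E\|d_{k+1}\|^2\le2\|S_n\|_2^2+2\Big(\sum_{k=m}^{n-1}\|D_k\|_2\Big)^2\le CX_n^2\to0 .
$$

This is a contradiction. Hence $\liminf u_n>0$, and $\Delta_n\ge\frac\mu2\|x_n\|^2$ completes the proof. ∎

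**Corollary 4.** Pairing gives $\bar\pi_n=0$. So (M) holds with $a=b=0$, the stated $\omega$, and equality in the middle condition. The proofs of Theorems 1 and 2(a) use nothing else about the mutations. ∎

## D. Proof of Theorem 3

### D.1. Homogeneous Lyapunov functions

**Lemma 3.** Let $K\ge2$. For each $p\in(1,2]$ there is a strictly convex $C^1$ function $\phi_p$ on $\mathbb R^2$ such that $\phi_p^{1/p}$ is a norm and $\mathbb E\phi_p(Mz)=\lambda(p)\phi_p(z)$. The function $\lambda(p)^{1/p}$ is continuous and strictly increasing on $[1,2]$. The sign of $\lambda(2)-1$ is that of $\rho-1$.

*Proof.* For a probability measure $\nu$ on the unit circle, define a measure $\mathcal T\nu$ by

$$
\int\psi\,d\mathcal T\nu=\int\mathbb E\Big[\|M^\top\theta\|^p\,\psi\Big(\frac{M^\top\theta}{\|M^\top\theta\|}\Big)\Big]\nu(d\theta),
$$

where the integrand is zero if $M^\top\theta=0$. The map $\mathcal T$ is weakly continuous. Its total mass is positive, since no unit vector is annihilated by all values of $M^\top$. The Schauder–Tychonoff theorem, applied to the normalized map, gives $\nu$ and $\lambda>0$ with $\mathcal T\nu=\lambda\nu$. Then $\phi_p(z)=\int|\langle\theta,z\rangle|^p\nu(d\theta)$ satisfies $\mathbb E\phi_p(Mz)=\lambda\phi_p(z)$.

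The zero set of $\phi_p$ is a proper subspace invariant under every value of $M$. If it contained $(d,d')\ne0$, it would contain $(\pm\beta_1d,d)$ and $(\pm2\beta_2(d+d'),d)$. It would then contain $(1,0)$, hence $(\beta_1,1)$, which is impossible. So $\phi_p^{1/p}$ is a norm, and $\phi_p$ is strictly convex and $C^1$. Iterating the eigenvalue equation on basis vectors shows that $\lambda=\lambda(p)$.

Fix $z\ne0$. The second entry of $Mz$ is deterministic. The first is an average of $K\ge2$ independent copies of a nonconstant variable, so it takes at least three values. By strict convexity, $\phi_p(Mz)$ is not constant. For $1\le p'<p$, strict Jensen and compactness of the circle give

$$
\mathbb E\phi_p(Mz)^{p'/p}\le(1-c)\big(\lambda(p)\phi_p(z)\big)^{p'/p}.
$$

Iterating gives $\lambda(p')^{1/p'}<\lambda(p)^{1/p}$.

The function $\lambda$ is positive on $(0,\infty)$, because one value of $M$ has the eigenvalue $\beta_1$. It is finite, and log-convex by Hölder's inequality, hence continuous.

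Finally, let $\lambda$ be the positive root of $\lambda^2=(a+b)\lambda+b$. A direct computation shows that the positive definite form $P(z)+bd^2/\lambda$ satisfies the eigenvalue equation with this $\lambda$. So $\lambda(2)=\lambda$, and $\lambda-1$ has the sign of $a+2b-1$. ∎

For $z=(d,d')\in\mathbb R^{2d}$, let $V_p(z)$ be the sum of $\phi_p$ over the coordinate pairs. Then $V_p$ is strictly convex, and $V_p^{1/p}$ is a norm. Write

$$
z_{k+1}=M_kz_k+(r_k,0),\qquad M_kz_k=(\bar\pi_k,d_k),\qquad r_k=D_k-N_k.
$$

The linear maps $M_k$ are uniformly bounded. They act on each coordinate pair with the law of $M$, so $\mathbb E_kV_p(M_kz_k)=\lambda(p)V_p(z_k)$. No independence between filters is needed.

Put $e_k=(1+\|x_k\|+\|z_k\|)/k$. By (2), $\mathbb E_k\|r_k\|^2\le Ce_k^2$, and Minkowski's inequality gives

$$
\Big|\big(\mathbb E_kV_p(z_{k+1})\big)^{1/p}-\big(\lambda(p)V_p(z_k)\big)^{1/p}\Big|\le Ce_k.\tag{6}
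$$

### D.2. Upper bounds

**Lemma 4.** If $p\in(1,2)$ and $\lambda(p)<1$, then $\|z_n\|_p=O(1/n)$ and $\|x_n\|_p=O(n^{1/p-1})$.

*Proof.* Put $Z_n=(\mathbb EV_p(z_n))^{1/p}$ and $H_n=\max(1,\max_{k\le n}\|x_k\|_p)$. By (6),

$$
Z_{n+1}\le(\lambda(p)^{1/p}+C/n)Z_n+CH_n/n .
$$

Since $H_n$ is nondecreasing, $Z_n\le CH_n/n$. Hence $\|U_n\|_p\le CH_n/n$ and, by (2), $\|R_n\|_p\le CH_n/n^2$.

The gradient of $\|\cdot\|^p$ is $(p-1)$-Hölder, so $\mathbb E\|y+U\|^p\le\|y\|^p+C\mathbb E\|U\|^p$ for fixed $y$ and centered $U$. Also $\|x-h\nabla f(x)\|\le(1-\mu h)\|x\|$ for $h\le1/L$. Therefore

$$
\|x_{n+1}\|_p\le\big((1-\mu h_n)^p\|x_n\|_p^p+CH_n^pn^{-p}\big)^{1/p}+CH_nn^{-2}.
$$

This implies $H_{n+1}\le(1+Cn^{-p})H_n$, so $H_n$ is bounded. The same display then gives $\|x_{n+1}\|_p^p\le(1-2p/n)\|x_n\|_p^p+Cn^{-p}$, and Chung's lemma applies. ∎

If $\rho=1$, then $\lambda(p)<1$ for all $p\in(1,2)$. Lemma 4 therefore proves Theorem 3(b).

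**Lemma 5.** If $\lambda(1)<1<\rho$ and $1<p<s$, then $\|x_n\|_p=O(n^{1/s-1})$.

*Proof.* Put $Y=1+\|x_m\|+\sum_{k=m}^n\|z_k\|$. Lemma 4 gives $\|Y\|_p\le C$. For $m\le k\le n$ we have $\|x_k\|\le Y$ and $e_k\le CY/n$.

*Step 1: the largest update.* By (6) and $\lambda(s)=1$,

$$
\mathbb E_kV_s(z_{k+1})\le V_s(z_k)+C\big(\|z_k\|^{s-1}e_k+e_k^s\big).
$$

By concavity of $t^{s-1}$, the last terms sum to at most $Cn^{1-s}Y^s$ over $m\le k<n$. Their partial sums, added to $V_s(z_m)$, form a predictable process dominating $V_s(z_k)$. Lenglart's inequality with $\vartheta=p/s$ gives

$$
\mathbb E\max_{m\le k\le n}\|z_k\|^p\le C\,\mathbb E\big[\|z_m\|^p+n^{p(1/s-1)}Y^p\big]\le Cn^{p(1/s-1)}.\tag{7}
$$

*Step 2: the martingale.* Since $\lambda(2)>1$, (6) and Young's inequality give

$$
\mathbb E_kV_2(z_{k+1})\ge V_2(z_k)+c\|z_k\|^2-Ce_k^2 .
$$

So for any stopping time $\tau\in[m,n]$, on the event $\tau>m$,

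$$
\begin{aligned}
\mathbb E_m\|S_\tau\|^2&\le C\,\mathbb E_m\sum_{m\le k<\tau}(\|z_k\|^2+e_k^2)\le C\,\mathbb E_m\Big[\|z_\tau\|^2+\sum_{m\le k<\tau}e_k^2\Big]\\
&\le C\,\mathbb E_m\Big[\max_{m\le k<\tau}\|z_k\|^2+\sum_{m\le k<\tau}e_k^2\Big].
\end{aligned}
$$

The last step uses $\|z_\tau\|^2\le C\|z_{\tau-1}\|^2+2\sum_{m\le k<\tau}\|r_k\|^2$. On the event $\tau=m$ we have $S_\tau=0$. The final dominating process is predictable and nondecreasing. Lenglart's inequality with $\vartheta=p/2$, together with (7) and $s<2$, gives

$$
\max_{m\le k\le n}\|S_k\|_p\le Cn^{1/s-1}+Cn^{-1/2}\le Cn^{1/s-1}.
$$

*Step 3: the iterate.* For $\tilde x_k=x_k-S_k$,

$$
\|\tilde x_{k+1}\|\le(1-\mu h_k)\|\tilde x_k\|+Lh_k\|S_k\|+\|R_k\|.
$$

Here $\|R_k\|_p=O(n^{-2})$ by (2) and Lemma 4, and $\prod_{k=m}^{n-1}(1-\mu h_k)\to1/4$. Hence $\|x_n\|_p\le\frac13\|x_m\|_p+Cn^{1/s-1}$. Since $(n/m)^{1-1/s}\le2$, induction on $n$ finishes the proof. ∎

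### D.3. Lower bound

**Lemma 6.** Under Assumption N, if $p\in(1,2)$ and $\lambda(p)\ge1$, then $\mathbb E\|x_n\|\ge cn^{1/p-1}$.

*Proof.* Write $V=V_p$, let $m\le k<n$, and put $\hat z=M_kz_k-(N_k,0)$.

*Step 1: the noise increases $V$.* Condition on the history and on $M_k$. Split $N_k=N'+N''$, where $N''$ comes from the last batch of the client in Assumption N. The term $N''$ is centered given $N'$, so Jensen gives $\mathbb E\|N'\|\le\mathbb E\|N_k\|$. Hence, conditionally,

$$
\mathbb E\|N_k\|\ge\tfrac12\mathbb E\|N''\|\ge c_0/n .
$$

Consider $\mathcal D(y,u)=V(y+(u,0))-V(y)-\langle\nabla V(y),(u,0)\rangle$. It is continuous and convex in $u$, vanishes at $u=0$, and is positive otherwise. For $y$ in a fixed ball, compactness bounds it below on the sphere $\|u\|=c_0/2$. Convexity then gives $\mathcal D(y,u)\ge c(\|u\|-c_0/2)$ for all $u$.

Apply this with $y=nM_kz_k$ and $u=-nN_k$. For each fixed $H$ we obtain

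$$
\mathbb E_kV(\hat z)\ge\lambda(p)V(z_k)+c_Hn^{-p}\,1\{\|z_k\|\le H/n\}.
$$

If $\lambda(p)>1$, take $H=1$; outside the indicated event, $(\lambda(p)-1)V(z_k)\ge cn^{-p}$. If $\lambda(p)=1$, Lemma 4 with a smaller exponent lets us choose $H$ so that the event has probability at least $3/4$. In both cases there are events $\mathcal G_k$, determined before round $k$, such that

$$
\Pr(\mathcal G_k)\ge\tfrac34,\qquad \mathbb E_kV(\hat z)\ge V(z_k)+c_1n^{-p}1_{\mathcal G_k}.
$$

Convexity gives $V(z_{k+1})\ge V(\hat z)-C\|\hat z\|^{p-1}\|D_k\|$. By Hölder's inequality and (2),

$$
\mathbb E_kV(z_{k+1})\ge V(z_k)+c_1n^{-p}1_{\mathcal G_k}-\frac Cn\Big(\|x_k\|+\|z_k\|+\frac1n\Big)^p.\tag{8}
$$

*Step 2: a large excursion is likely.* Let $\Lambda=\theta n^{1/p-1}$ for a small fixed $\theta\in(0,1)$. Take $n$ large enough that $\Lambda\ge1/n$. Let $\mathcal A$ be the event that $\|x_k\|+\|z_k\|\le\Lambda$ for all $m\le k\le n$. Let $\tau$ be the first index at which this fails, or $n$ if there is none.

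Suppose $\Pr(\mathcal A)\ge1/2$. Then $\Pr(\{k<\tau\}\cap\mathcal G_k)\ge1/4$ for $m\le k<n$. Summing (8) up to $\tau$ gives

$$
\mathbb E[V(z_\tau)-V(z_m)]\ge cn^{1-p}-C\Lambda^p .
$$

On the other hand, $V(z_\tau)-V(z_m)\le C\Lambda^p+C\big(\sum_{m\le k<\tau}\|r_k\|^2\big)^{p/2}$, and the inner sum has expectation at most $C/n$. Consequently

$$
cn^{1-p}\le C\theta^pn^{1-p}+Cn^{-p/2},
$$

with $c,C$ independent of $\theta$. Since $p<2$, this fails for small $\theta$ and all large $n$. Thus $\Pr(\mathcal A^c)>1/2$.

*Step 3: the excursion affects the last iterate.* On $\mathcal A^c$ we have $\max_{m-2\le k\le n}\|x_k\|>\Lambda/5$. This maximum is at most

$$
\|x_{m-2}\|+\|x_{m-1}\|+\|x_m\|+\sum_{k=m}^{n-1}\|D_k\|+\max_{m\le k\le n}\|S_k\|.
$$

Apply Markov's inequality to the first four terms and Doob's maximal inequality to the last. Lemma 2 with exponent $1$ then gives $\frac12\le C(\mathbb E\|x_n\|+1/n)/\Lambda$. Since $1/n=o(\Lambda)$, the lemma follows. ∎

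### D.4. Completion of the proof

For Theorem 3(a), Lemma 5 and Lemma 6 with exponent $s$ give

$$
cn^{1/s-1}\le\|x_n\|_1\le\|x_n\|_p\le Cn^{1/s-1}\qquad(1<p<s).
$$

Markov's inequality gives the upper bound in probability. For the lower bound, Hölder's inequality gives

$$
\Pr\big(\|x_n\|\ge\tfrac12\|x_n\|_1\big)\ge\Big(\frac{\|x_n\|_1}{2\|x_n\|_p}\Big)^{p/(p-1)}\ge c .
$$

Both statements transfer to the loss, because $\frac\mu2\|x_n\|^2\le\Delta_n\le\frac L2\|x_n\|^2$.

For Theorem 3(c), Lemma 3 gives $\lambda(p)>1$ for all $p\in(1,2)$. Applying Lemma 6 with $p$ arbitrarily close to $1$ proves the claim. ∎
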